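\documentclass[DIV=12,abstract=true]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\nv}{\mathbf{n}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Mv}{\mathbf{M}}
\newcommand{\pt}{\par\medskip\noindent$\blacktriangleright$ }

\begin{document}

\title{Exact stability conditions for lost-sales queueing-inventory systems
with preemptive priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider a single server with an attached inventory under base
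stock control, with exponential replenishment times and lost sales. Customers
of finitely many classes arrive in Poisson streams and are served under
preemptive resume priorities. Their admission probabilities depend on class and
stock level and are positive at full stock. For arbitrary class-dependent
service time distributions with finite means, a matrix recursion over the
classes yields a number $\rho$ such that the system is ergodic for $\rho<1$,
null recurrent for $\rho=1$ and transient for $\rho>1$. For a common
exponential service time the criterion has a closed form. This determines the
stability region of the two-class model of Otten and Daduna, who gave a
sufficient condition. In the ergodic case the recursion also gives the
generating function of the joint stationary distribution. For phase-type
service times the stability region is semialgebraic, and stability is decidable
for rational data.
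\end{abstract}

\noindent\emph{MSC 2020 Subject Classification:} 60K25; 90B05; 90B22

\noindent\emph{Keywords:} queueing-inventory system, preemptive priority,
admission control, ergodicity, null recurrence

\section{Introduction}

This article deals with a production system in which several classes of
customers compete for one server and for one inventory of raw material. Every
service uses up an item, and items are reordered under a base stock policy.
Demand is lost during a stock-out, and at other times the stock level governs
which customers are let in. The queues and the inventory therefore influence
each other in both directions.

Otten and Daduna \cite{OD22} studied this system for two classes with arrival
rates $\lambda_1,\lambda_2$, a common exponential service rate $\mu$,
replenishment rate $\nu$ and base stock level $b$. At stock levels
$1,\dots,s$, class $2$ is admitted only with probability $p$. They proved that
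$\lambda_1+\lambda_2<\mu$ implies ergodicity and that the converse holds for
$p=1$. The exact condition for $p<1$ and the stationary distribution were left
open. We show that their system is ergodic if and only if
\begin{equation}\label{eq:basic}
\lambda_1+\lambda_2\cdot
\frac{p\sum_{k=1}^{s}(\nu/\mu)^k+\sum_{k=s+1}^{b}(\nu/\mu)^k}
     {\sum_{k=1}^{b}(\nu/\mu)^k}<\mu .
\end{equation}
This is a special case of our main theorem, which separates ergodicity, null
recurrence and transience for any number of preemptive priority classes with
class-dependent, generally distributed service times of finite mean. In that
generality stability depends on more than the mean service times, and an
increase of the high priority demand can make an unstable system stable.

Section~\ref{sec:lit} places the results in the literature, and
Section~\ref{sec:model} specifies the model. At the start of
Section~\ref{sec:stab} we set up a matrix recursion. It leads to the
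classification in Section~\ref{sec:erg} and to the stationary generating
function in Section~\ref{sec:stat}. Section~\ref{sec:ph} reduces the criterion
to finitely many polynomial inequalities when service times are of phase type.
Section~\ref{sec:concl} lists some remaining questions.

\section{Related literature and own contributions}\label{sec:lit}

\textit{Stability of queueing-inventory systems with priorities} is the subject
of \cite{OD22}, which is the closest earlier work and reviews the modelling
literature. Its Theorems 2 and 3 are the two results quoted above. Zhao and
Lian \cite{ZL11} consider a two-class model with backordering. For a single
class, Otten, Krenzler, Daduna and Kruse \cite{OKDK23} give criteria for
ergodicity and exponential ergodicity of exponential queues that interact with
an environment.

\textit{Work on preemptive priority queues} supplies the decomposition that we
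use. Completion periods go back to Gaver \cite{Gav62}. The fixed point equation
for the first passage matrix and the mean drift criterion for chains of $M/G/1$
type are classical, see Neuts \cite{Neu89}. Sleptchenko, Selen, Adan and van
Houtum \cite{SSAH15} apply this theory class by class to find the joint queue
length distribution of the $M/M/1$ priority queue, and our recursion follows
their idea of nesting. Markovian arrival streams are treated by Choi and Hwang
\cite{CH97} and by Alfa, Liu and He \cite{ALH03}. In these priority models the
input does not react to the server, so the load is known in advance. Ernst,
Asmussen and Hasenbein \cite{EAH18} let the arrival rates depend on the class
in service, but their model has no inventory that remembers earlier services.

\textit{General stability theory for random walks in an orthant} rests on
saturating some of the queues, see Fayolle, Malyshev and Menshikov \cite{FMM95}
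and, for monotone systems, Borst, Jonckheere and Leskel\"a \cite{BJL08}. Ozawa
\cite{Oza12} carries the method over to Markov-modulated walks and gives
classifications up to dimension three. For two-dimensional
quasi-birth-and-death (QBD) processes he obtains conditions for positive
recurrence and for transience from the drifts of induced chains, with the
critical cases excluded \cite[Theorem 2.1 and Remark 2.2]{Oza18}. For two or
three classes with phase-type service, the non-critical part of our
classification is thus within reach of known methods. For constrained random
walks of arbitrary dimension, stability is undecidable by a theorem of Gamarnik
\cite{Gam02}.

\medskip\noindent\textbf{The contributions of this article} concern the model
of Section~\ref{sec:model}, with any number of classes.
\begin{itemize}
\item Theorem~\ref{thm:main} is a necessary and sufficient stability criterion.
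It needs only finite mean service times and settles all critical cases.
Theorem~\ref{thm:explicit} derives explicit conditions from it, among them
\eqref{eq:basic}.
\item Theorem~\ref{thm:stat} writes the stationary generating function of an
ergodic system as a product with one matrix factor per class. The factors are
defined through fixed point equations.
\item Theorem~\ref{thm:ph} shows that for phase-type service times the
criterion is a finite algebraic condition on the parameters, although the
saturated systems behind it have several unbounded queues.
\end{itemize}

\noindent\textbf{Notations and Conventions:}
\begin{itemize}
\item We write $\mathbb N_0=\{0,1,2,\dots\}$. A product without factors
equals $1$.
\item Distributions on a finite set are row vectors and functions are column
vectors. We write $\ev$ for the column of ones, $\ev_i$ for a unit vector and
$I$ or $I_d$ for an identity matrix.
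\item For $\zv=(z_1,\dots,z_C)$ we put $\zv^{\nv}=\prod_c z_c^{n_c}$, and
$\one$ is the point $(1,\dots,1)$. Power series are compared coefficient by
coefficient.
\item A random variable $\zeta\ge0$, or its law, is \emph{light-tailed} if
$\E e^{t\zeta}<\infty$ for some $t>0$.
\end{itemize}

\section{Description of the model}\label{sec:model}

There are $C\ge1$ customer classes, each with an unlimited waiting room under
FCFS. A smaller index means a higher priority, and the discipline between
classes is preemptive resume. A customer of class $c$ requires an amount of
service with distribution $B_c$ on $(0,\infty)$ and mean $m_c<\infty$. The
requirements are independent of each other and of the arrival and replenishment
mechanisms.

The inventory holds at most $b\ge2$ items. The server works at unit speed
whenever a customer and an item are present, and each departing customer takes
one item along. At stock level $k$, a new item is delivered with intensity
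$\nu(k)$ and a customer of class $c$ is admitted with intensity
$\lambda_c(k)\ge0$. We assume throughout that
\[
\nu(k)>0\ \ (0\le k<b),\qquad \nu(b)=0,\qquad
\lambda_c(0)=0,\quad\lambda_c(b)>0\ \ (1\le c\le C).
\]

\textbf{The queueing-inventory process} is $Z=(X_1,\dots,X_C,Y)$, where
$X_c(t)$ counts the customers of class $c$ in the system and $Y(t)$ is the
stock level. Its state space is $E=\mathbb N_0^C\times\{0,\dots,b\}$. If each
$B_c$ is exponential with rate $\mu_c$, then $Z$ is an irreducible Markov
process with rates
\begin{align*}
q((\nv,k);(\nv+\ev_c,k))&=\lambda_c(k),\\
q((\nv,k);(\nv-\ev_c,k-1))&=\mu_c\cdot
1_{\{n_1=\dots=n_{c-1}=0,\ n_c>0,\ k>0\}},\\
q((\nv,k);(\nv,k+1))&=\nu(k).
\end{align*}
For general $B_c$ the process regenerates on entering the state
$o=(0,\dots,0,b)$. We start it in $o$. A \emph{cycle} lasts until the first
return to $o$, and $\tau\le\infty$ is its length.

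\begin{definition}
$Z$ is \emph{ergodic} if $\E\tau<\infty$, \emph{null recurrent} if
$\tau<\infty$ almost surely and $\E\tau=\infty$, and \emph{transient} if
$\PP(\tau=\infty)>0$. In the ergodic case its stationary distribution is
\[
\pi(\nv,k):=\frac1{\E\tau}\,\E\int_0^\tau 1_{\{Z(t)=(\nv,k)\}}\,dt,
\qquad(\nv,k)\in E .
\]
\end{definition}

For exponential service times these are the usual notions. In general $\pi$ is
the limiting distribution of $Z(t)$, because a cycle begins with an exponential
holding time and so has a non-lattice length \cite[Section VI.1]{Asm03}.

\medskip\noindent\textbf{Discussion of the modelling assumptions}

\textbf{(1)} The system of \cite{OD22}, which we call the \emph{basic model},
has $C=2$, exponential service with a common rate $\mu$, $\nu(k)=\nu$ for
$k<b$, and
\begin{equation}\label{eq:admission}
\lambda_1(k)=\lambda_1\cdot1_{\{k>0\}},\qquad
\lambda_2(k)=p\lambda_2\cdot1_{\{0<k\le s\}}+\lambda_2\cdot1_{\{k>s\}},
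\end{equation}
where $\lambda_1,\lambda_2>0$, $0<s<b$ and $0\le p\le1$.

\textbf{(2)} With a common exponential service time, $(X_1+\dots+X_C,Y)$ is a
QBD process with finitely many phases. Once this is noticed, \eqref{eq:basic}
can also be obtained from the classical drift condition \cite[Chapter 7]{LR99}.
The reduction breaks down when the service rates differ.

\textbf{(3)} The admission intensities need not be monotone in $k$. The choice
$\nu(k)=(b-k)\nu$ describes orders with independent exponential lead times.

\section{Stability and stationary behaviour}\label{sec:stab}

We cut a cycle into nested periods, each of which depends on the past only
through the stock level at its start. The following standard lemma is used to
put the pieces together.

\begin{lem}\label{lem:sums}
Let $\zeta_1,\zeta_2,\ldots\ge0$ be adapted to a filtration
$(\mathcal F_i)_{i\ge0}$, let $\sigma$ be a stopping time, and let
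$\Sigma=\sum_{i\le\sigma}\zeta_i$. Let $c,t\in(0,\infty)$ be constants. The
conditional bounds below are required on $\{\sigma\ge i\}$, for all $i$.
\begin{itemize}
\item[(a)] If $\E[\zeta_i\mid\mathcal F_{i-1}]\le c$, then
$\E\Sigma\le c\,\E\sigma$. The same holds with both inequalities reversed.
\item[(b)] If $\E[e^{t\zeta_i}\mid\mathcal F_{i-1}]\le c$ and $\sigma$ is
light-tailed, then $\Sigma$ is light-tailed.
\end{itemize}
\end{lem}

\begin{proof}
Part (a) holds because $\{\sigma\ge i\}\in\mathcal F_{i-1}$. In (b) we may take
$c\ge1$ and $\zeta_i=0$ for $i>\sigma$. Then
$\PP(\Sigma>x)\le\PP(\sigma>\varepsilon x)+e^{-tx}c^{\varepsilon x}$, which
decays exponentially for small $\varepsilon>0$.
\end{proof}

\textbf{The reduced system.} A stock-out begins with a departure at level $1$
and ends at level $1$ after an exponential time with rate $\nu(0)$. Nothing
else happens in between. Deleting the stock-outs from the time axis gives the
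\emph{reduced system}, with levels $K=\{1,\dots,b\}$. There a departure changes
the level according to the stochastic matrix $D$ with
$D(k,\max\{k-1,1\})=1$. On $K$, let
$\Lambda_c=\operatorname{diag}(\lambda_c(k))$ and let $U$ be the generator
whose only transitions are $k\to k+1$ with rate $\nu(k)$.

Fix $\gamma>\max_{k\in K}\bigl(\nu(k)+\sum_c\lambda_c(k)\bigr)$. We drive the
reduced system by a Poisson process of \emph{ticks} with rate $\gamma$. A tick
at level $k$ is an admission of class $c$ with probability
$\lambda_c(k)/\gamma$, a delivery with probability $\nu(k)/\gamma$, and void
otherwise.

Let $N_*$ be the number of ticks in a cycle. A finite cycle ends with a
delivery tick. Each stock-out requires a departure and hence an admission, so a
cycle contains at most $N_*$ stock-outs. Therefore
\[
\sum_{i\le N_*}\zeta_i'\le\tau\le\sum_{i\le N_*}(\zeta_i'+\zeta_i''),
\]
where the $\zeta_i'$ are the times between ticks and the $\zeta_i''$ are the
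stock-out lengths, which are independent of the reduced system. With
Lemma~\ref{lem:sums} we obtain
\begin{equation}\label{eq:ticks}
\PP(\tau<\infty)=\PP(N_*<\infty),\qquad
\E\tau<\infty\iff\E N_*<\infty,
\end{equation}
and $\tau$ is light-tailed whenever $N_*$ is.

\medskip
\textbf{Three kinds of periods} occur in the reduced system.
\begin{itemize}
\item A \emph{$j$-step}, $1\le j\le C+1$, begins with a tick that finds no
customer of a class $c<j$. It ends as soon as, after the tick has taken effect,
no such customer is present. It has length zero unless the tick admits a
customer of a class $c<j$.
\item A \emph{$j$-completion period}, $1\le j\le C$, begins when a customer of
class $j$ enters service for the first time. It ends with that customer's
departure.
\item A \emph{$j$-busy period}, $1\le j\le C$, begins with a $j$-completion
period. It ends when $X_j$ first falls below its initial value.
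\end{itemize}
No customer served in such a period has received service before it. Given the
past, the law of the period therefore depends only on its initial level $k$,
and we write $\PP_k$ and $\E_k$ accordingly. Let $N$ be the number of ticks and
$\xi_c$ the number of admissions of class $c$ in the period. We describe the
period by the $b\times b$ matrix of power series with entries
\[
\E_k\Bigl[\prod\nolimits_c z_c^{\xi_c};\
\text{the period is finite and ends at level }l\Bigr],\qquad k,l\in K .
\]
For $j$-steps and $j$-completion periods the product runs over $c\ge j$, and
the matrices are called $T_j$ and $A_j$. For $j$-busy periods it runs over
$c>j$, and the matrix is called $G_j$. We expand $T_j=\sum_nT_{j,n}z_j^n$ and
$A_j=\sum_nA_{j,n}z_j^n$, with coefficients that are series in
$z_{j+1},\dots,z_C$. Finally let
\[
\beta_j(r):=\int_0^\infty e^{-\gamma u}\frac{(\gamma u)^r}{r!}\,B_j(du)>0,
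\qquad r\in\mathbb N_0 .
\]

\begin{prop}\label{prop:rec}
We have $T_1=I+\gamma^{-1}\bigl(U+\sum_c(z_c-1)\Lambda_c\bigr)$ and, for
$j=1,\dots,C$,
\begin{align}
A_j&=\Psi_jD,\qquad\text{where }\Psi_j:=\sum_{r\ge0}\beta_j(r)\,T_j^{\,r},
\label{eq:A}\\
G_j&=\sum_{n\ge0}A_{j,n}\,G_j^{\,n},\label{eq:G}\\
T_{j+1}&=\sum_{n\ge0}T_{j,n}\,G_j^{\,n}.\label{eq:T}
\end{align}
The iterates $H^{(0)}=0$, $H^{(i+1)}=\sum_nA_{j,n}(H^{(i)})^n$ increase to
$G_j$. In particular $G_j$ is the least nonnegative solution of \eqref{eq:G}.
\end{prop}

\begin{proof}
A $1$-step is a single tick, which gives $T_1$. Consider the ticks that occur
while a given customer of class $j$ is in service. On the scale of attained
service they form a Poisson process with rate $\gamma$. Each of them opens a
$j$-step, and the state does not change between these steps. Hence a
$j$-completion period consists of a number of $j$-steps, drawn independently
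from $\beta_j$, followed by a departure. This is \eqref{eq:A}.

If the first completion period of a $j$-busy period admits $n$ customers of
class $j$, the rest consists of $n$ successive $j$-busy periods. Likewise, a
$(j+1)$-step is a $j$-step followed by one $j$-busy period for each customer of
class $j$ admitted in that $j$-step. This proves \eqref{eq:G} and \eqref{eq:T}.

Let $G^{(i)}$ be the contribution to $G_j$ of busy periods with at most $i$
$j$-completion periods. The same decomposition gives
$G^{(i+1)}\le\sum_nA_{j,n}(G^{(i)})^n$. By induction
$G^{(i)}\le H^{(i)}\le G_j$, and $G^{(i)}$ increases to $G_j$.
\end{proof}

Two positivity properties will be needed repeatedly.
\begin{itemize}
\item[(P1)] Let $k\in K$, $c\ge j$ and $n\ge0$. With positive probability, a
$j$-completion period from level $k$ consists of $b-k$ deliveries, then $n$
admissions of class $c$, then the departure. It then ends at level $b-1$.
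\item[(P2)] Let $n\ge0$. With positive probability, a $(j+1)$-step from level
$b$ opens with an admission of class $j$ whose completion period is as in (P1)
with $c=j$. The rest of the step then consists of $n$ successive $j$-busy
periods, started at level $b-1$.
\end{itemize}

\subsection{Ergodicity}\label{sec:erg}

If $A_j(\one)$ is stochastic, then by (P1) it has a positive column and hence a
unique stationary distribution $\alpha_j$. We define
\begin{equation}\label{eq:rho}
\rho_j:=\begin{cases}
\alpha_j\sum_{n\ge1}n\,A_{j,n}(\one)\,\ev
 &\text{if $A_j(\one)$ is stochastic},\\
\infty&\text{otherwise},
\end{cases}
\qquad\quad\rho:=\rho_C .
\end{equation}
In the first case $\rho_j\in(0,\infty]$ is the long-run number of admissions of
class $j$ per departure of class $j$ when queue $j$ never runs empty. It does
not depend on $\gamma$.

\begin{thm}\label{thm:main}
Consider the system of Section~\ref{sec:model}, with any number of classes and
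any service time distributions with finite means.
\begin{itemize}
\item[(a)] $Z$ is ergodic if $\rho<1$, null recurrent if $\rho=1$, and
transient if $1<\rho\le\infty$.
\item[(b)] For each $j$, $\rho_j$ is finite if and only if $\rho_i<1$ for all
$i<j$.
\item[(c)] If $\rho<1$ and all $B_c$ are light-tailed, then $\tau$ is
light-tailed.
\end{itemize}
\end{thm}

\begin{proof}
We show by induction that for each $j\le C+1$ the $j$-steps have one of three
mutually exclusive properties.
\begin{itemize}
\item[(I$_j$)] $\E_kN<\infty$ for all $k\in K$.
\item[(II$_j$)] The step is almost surely finite from every level, but
$\E_bN=\infty$ and $\E_b\xi_c=\infty$ for all classes $c\ge j$.
\item[(III$_j$)] From level $b$ the step is infinite with positive probability.
\end{itemize}
An infinite period contains infinitely many ticks, so steps are finite under
(I$_j$). Property (I$_1$) holds because $N=1$.

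Fix $j\le C$. Whenever $A_j(\one)$ is stochastic, consider an unending sequence
of $j$-completion periods, started at level $J_0$. Let the $i$-th period end at
level $J_i$ and contain $N^{(i)}$ ticks and $\xi^{(i)}\le N^{(i)}$ admissions
of class $j$. Put
\[
S_i:=\sum_{l=1}^i(\xi^{(l)}-1),\qquad\eta_n:=\inf\{i:S_i=-n\}.
\]
The walk $S$ decreases by at most one at a time. Thus $n$ successive $j$-busy
periods consist of the first $\eta_n$ completion periods.

\pt First, assume (I$_j$). The law $\beta_j$ has mean $\gamma m_j<\infty$, so
$\E_kN^{(1)}<\infty$ for all $k$ by Lemma~\ref{lem:sums}(a). Hence $A_j(\one)$
is stochastic, $a(k):=\E_k\xi^{(1)}$ is finite, and
$\rho_j=\alpha_ja<\infty$. The left kernel of $I-A_j(\one)$ is spanned by
$\alpha_j$, so the equation
\[
(I-A_j(\one))\,h=a-\rho_j\ev
\]
has a solution $h$. Let $\omega:=\max h-\min h$ and
$W_i:=S_i+h(J_i)-h(J_0)$. With $\mathcal F_i$ generated by the first $i$
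periods, the increments $\Delta_i=W_i-W_{i-1}$ satisfy
\begin{equation}\label{eq:drift}
\E[\Delta_i\mid\mathcal F_{i-1}]=\rho_j-1,\qquad
\E[\,|\Delta_i|\mid\mathcal F_{i-1}]\le\max a+1+\omega .
\end{equation}
Moreover $W_i\ge-n-\omega$ for $i\le\eta_n$.

\pt Second, we show that (I$_j$) and $\rho_j<1$ imply (I$_{j+1}$). By
\eqref{eq:drift} and optional stopping,
\[
-1-\omega\le\E_kW_{i\wedge\eta_1}=(\rho_j-1)\,\E_k(i\wedge\eta_1).
\]
Thus $\E_k\eta_1\le(1+\omega)/(1-\rho_j)$, and by Lemma~\ref{lem:sums}(a) a
$j$-busy period has a finite mean number of ticks. A $(j+1)$-step is a $j$-step
with $N$ ticks followed by at most $N$ such busy periods. A further application
of the lemma gives (I$_{j+1}$).

\pt Third, we show that (I$_j$) and $\rho_j=1$ imply (II$_{j+1}$). Now
$(W_{i\wedge\eta_n})_i$ is a martingale that is bounded below, so it converges
almost surely. By (P1), the conditional probability of
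$\xi^{(i)}\ge\omega+2$, and hence of $\Delta_i\ge1$, is bounded away from zero.
Therefore $\Delta_i\ge1$ infinitely often, and $(W_i)_i$ almost surely does not
converge. It follows that $\eta_n<\infty$ almost surely, so $(j+1)$-steps are
finite.

Choose $n>\omega$. Then $W_{\eta_n}\le-n+\omega<0$. If $\E_k\eta_n$ were
finite, the second bound in \eqref{eq:drift} would permit optional stopping at
$\eta_n$ and give $\E_kW_{\eta_n}=0$. So $\E_k\eta_n=\infty$ for every $k$. By
(P1), the mean number of ticks in a completion period is positive from every
level, and so is the mean number of admissions of each class $c>j$. By
Lemma~\ref{lem:sums}(a) these means are infinite for $n$ successive busy
periods. Now (P2) gives (II$_{j+1}$).

\pt Fourth, we show that (III$_{j+1}$) holds whenever $A_j(\one)$ is stochastic
and $1<\rho_j\le\infty$. Choose an integer $n_0$ with
$\sum_k\alpha_j(k)\,\E_k(\xi^{(1)}\wedge n_0)>1$. The finite Markov chain
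$(J_i,\xi^{(i)}\wedge n_0)$ has a single closed class by (P1). Its strong law
of large numbers shows that $S_i\to\infty$ almost surely. Hence $\inf_iS_i$ is
finite, and $\PP_{b-1}(\eta_n=\infty)>0$ for large $n$. Now (P2) gives
(III$_{j+1}$).

\pt Fifth, we show that each of (II$_j$) and (III$_j$) implies $\rho_j=\infty$
and (III$_{j+1}$). With positive probability, a $j$-completion period from
level $k$ opens with $b-k$ deliveries and has at least one more $j$-step. That
step starts at level $b$. Under (II$_j$) the matrix $A_j(\one)$ is stochastic,
and this observation gives $\E_k\xi^{(1)}=\infty$ for all $k$. So
$\rho_j=\infty$ and the fourth part applies. Under (III$_j$) the observation
shows that $A_j(\one)$ is not stochastic, so again $\rho_j=\infty$. Here
(III$_{j+1}$) holds because a $(j+1)$-step begins with a $j$-step.

\medskip
The induction is complete. It shows that (I$_{j+1}$), (II$_{j+1}$) or
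(III$_{j+1}$) holds according as $\rho_j<1$, $\rho_j=1$ or $\rho_j>1$. It also
shows that $\rho_j<\infty$ exactly under (I$_j$). This proves (b).

\pt Sixth, we pass to the cycle. Its ticks are partitioned into successive
$(C+1)$-steps, the first of which starts at level $b$. Let $\sigma$ be the
number of steps begun in the cycle. From the empty system at a level $k<b$, the
cycle is ended by $b-k$ deliveries. From level $b$ it is ended by an admission,
a service without ticks and a delivery. So, whatever the past, the cycle ends
within the next $b$ steps with a probability bounded away from zero. Hence
$\sigma$ is light-tailed.

Under (I$_{C+1}$), Lemma~\ref{lem:sums}(a) gives $\E N_*<\infty$. Under
(II$_{C+1}$), $N_*$ is almost surely finite, while the first step alone has an
infinite mean number of ticks. Under (III$_{C+1}$), $N_*=\infty$ with positive
probability. By \eqref{eq:ticks} this proves (a).

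\pt Finally, let $\rho<1$ and let all $B_c$ be light-tailed. By (b), all
$\rho_j<1$. Suppose that the number of ticks in a $j$-step is light-tailed from
every level, which is true for $j=1$. The law $\beta_j$ is light-tailed, since
$\sum_r\beta_j(r)e^{tr}=\int e^{\gamma(e^t-1)u}B_j(du)$. By
Lemma~\ref{lem:sums}(b), so is $N^{(1)}$. The variable $\Delta_1$ lies between
$-1-\omega$ and $N^{(1)}+\omega$ and has negative mean. Hence there are
$t>0$ and $\delta\in(0,1)$ with $\E_ke^{t\Delta_1}\le\delta$ for all $k$, and
\[
\PP_k(\eta_1>i)\le\PP_k(W_i\ge-\omega)\le e^{t\omega}\delta^{\,i}.
\]
Lemma~\ref{lem:sums}(b) now shows that the number of ticks is light-tailed in a
$j$-busy period, and then in a $(j+1)$-step. By induction this holds for
$(C+1)$-steps. Since $\sigma$ is light-tailed, so are $N_*$ and $\tau$. This
proves (c).
\end{proof}

For exponential service times, (c) says that $Z$ is exponentially ergodic
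whenever it is ergodic, because for an irreducible regular Markov process this
is equivalent to a light-tailed return time \cite[Section 6.6]{And91}. By (a)
and (b), a critical class other than the last one makes the system transient.

To state explicit conditions, let $w(k)$ be the rate at which work is admitted
at level $k$. Let $\theta^\mu$ be the stationary distribution of the
birth-death process on $K$ with birth rates $\nu(k)$ and death rate $\mu$:
\[
w(k):=\sum_{c=1}^Cm_c\lambda_c(k),\qquad
\theta^\mu(k):=\frac{\prod_{i=1}^{k-1}(\nu(i)/\mu)}
{\sum_{l=1}^b\prod_{i=1}^{l-1}(\nu(i)/\mu)},\qquad k\in K .
\]

\begin{thm}\label{thm:explicit}
Consider the system of Section~\ref{sec:model}.
\begin{itemize}
\item[(a)] Let all service times be exponential with rate $\mu$. Then $Z$ is
ergodic, null recurrent or transient according as $\theta^\mu w<1$, $=1$ or
$>1$. In particular, the basic model is ergodic under \eqref{eq:basic}, null
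recurrent if the two sides of \eqref{eq:basic} are equal, and transient
otherwise.
\item[(b)] For arbitrary $B_c$, the process $Z$ is ergodic if $w<1$ on $K$,
null recurrent if $w=1$ on $K$, and transient if $w>1$ on $K$.
\item[(c)] Let the service times be exponential with rates in
$[\mu_-,\mu_+]\subset(0,\infty)$, and let $w$ be nondecreasing on $K$. Then $Z$
is ergodic if $\theta^{\mu_-}w<1$ and transient if $\theta^{\mu_+}w>1$.
\end{itemize}
\end{thm}

For $p<1$ the fraction in \eqref{eq:basic} is less than one. So the condition
$\lambda_1+\lambda_2<\mu$ is then not necessary, as Otten and Daduna expected.
Part (b) extends their Theorems 2 and 3 to general service times. We prove
Theorem~\ref{thm:explicit} in Section~\ref{sec:stat}, after the balance
relations on which it rests.

\subsection{Properties of the stationary system}\label{sec:stat}

Suppose that $Z$ is ergodic. For $1\le j\le C+1$ define the row vector
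\[
\Pi_j(\zv):=\Bigl(\sum_{\nv:\ n_1=\dots=n_{j-1}=0}
\pi(\nv,k)\,\zv^{\nv}\ :\ k\in K\Bigr).
\]
Thus $\Pi_1$ describes all states with positive stock, and the constant vector
$\Pi_{C+1}$ describes those without customers. Put
\[
\Phi_j:=\sum_{r\ge0}\Bigl(\sum_{i>r}\beta_j(i)\Bigr)T_j^{\,r},\qquad
R_j:=(T_j-T_{j+1})(z_jI-A_j)^{-1}.
\]

\begin{thm}\label{thm:stat}
Let $\rho<1$. Then $\Pi_{C+1}$ is a positive multiple of the unique stationary
distribution of the stochastic matrix $T_{C+1}$. On a dense open subset of the
open unit polydisc all $R_j$ are defined, and
\begin{align}
\Pi_j&=\Pi_{C+1}\,(I+z_CR_C\Phi_C)\cdots(I+z_jR_j\Phi_j),
\qquad 1\le j\le C,\label{eq:product}\\
\sum_{\nv}\pi(\nv,0)\,\zv^{\nv}
&=\frac{\gamma}{\nu(0)}\sum_{j=1}^C\Pi_{j+1}R_j\Psi_j\ev_1 .
\label{eq:stockout}
\end{align}
These formulas and the normalisation of $\pi$ determine $\pi$.
\end{thm}

\begin{proof}
To \emph{count} events of some kind, we weight each event in a cycle by
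$\zv^{\nv}$, where $\nv$ is the vector of queue lengths. We then sort the
events by level, take expectations and divide by $\gamma\,\E\tau$. Ticks occur
with intensity $\gamma$. Hence $\Pi_j$ counts the ticks that open a $j$-step,
according to the state they find. Every period begun in a cycle ends in it.

The $(C+1)$-steps of a cycle lead from level $b$ back to level $b$, and each
starts where its predecessor ends. So $\Pi_{C+1}T_{C+1}=\Pi_{C+1}$. The
stationary distribution is unique because deliveries lead to $b$ from every
level.

Let $V_j$ count the beginnings of $j$-completion periods. A tick that opens a
$j$-step either finds $X_j=0$, or is for some $r\ge0$ the $(r+1)$-th tick
during the service of a customer of class $j$. Hence
\begin{equation}\label{eq:count1}
\Pi_j=\Pi_{j+1}+V_j\Phi_j .
\end{equation}
Next count the ends of $j$-steps begun with $X_j=0$, together with the ends of
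$j$-completion periods. At each of these events a $j$-completion period begins
if $X_j>0$, and a $(j+1)$-step ends if $X_j=0$. Every such beginning and every
such end arises exactly once in this way. Hence, for $z_j\ne0$,
\[
\Pi_{j+1}T_j+z_j^{-1}V_jA_j=V_j+\Pi_{j+1}T_{j+1},
\]
that is, $V_j(z_jI-A_j)=z_j\Pi_{j+1}(T_j-T_{j+1})$.

Take $z_j=-1$ and all other variables equal to $1$. By (P1) with $n=0$ and
$n=1$, terms of both signs occur in column $b-1$ of every row of $A_j$. So all
absolute row sums are less than one, and $z_jI-A_j$ is invertible at this
point. Its determinant is continuous on the closed polydisc and analytic
inside. It is therefore nonzero on a dense open set. There
$V_j=z_j\Pi_{j+1}R_j$, and \eqref{eq:count1} gives \eqref{eq:product}.

A stock-out follows each departure at level $1$. Weighted by the queues they
leave behind, these departures are counted by
$\sum_jz_j^{-1}V_j\Psi_j\ev_1$. A stock-out has mean length $1/\nu(0)$, which
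gives \eqref{eq:stockout}. Finally, the generating functions are continuous and
so are determined by their values on a dense set.
\end{proof}

We turn to balance relations for a saturated queue, which do not require $Z$ to
be ergodic. Let $\rho_j<\infty$, and consider a $j$-completion period of the
reduced system whose initial level has the law $\alpha_j$. Its mean length
$\ell_j$ is $\gamma^{-1}$ times its mean number of ticks, and is finite by the
proof of Theorem~\ref{thm:main}. Let $\ell_j\theta_j(k)$ be the mean time that
the period spends at level $k$. Then $\theta_j$ is a distribution on $K$, and
$\theta_j(b)>0$ by (P1).

\begin{lem}\label{lem:balance}
Let $\rho_j<\infty$ and $w_j(k):=\sum_{c\le j}m_c\lambda_c(k)$. Then
\begin{equation}\label{eq:load}
m_j(\rho_j-1)=\ell_j(\theta_jw_j-1).
\end{equation}
If the service times are exponential with rates in $[\mu_-,\mu_+]$, then also
\begin{equation}\label{eq:cut}
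\mu_-\,\theta_j(k+1)\le\nu(k)\,\theta_j(k)\le\mu_+\,\theta_j(k+1),
\qquad1\le k<b .
\end{equation}
\end{lem}

\begin{proof}
The mean number of admissions of class $c$ in the period is
$x_c:=\ell_j\sum_k\theta_j(k)\lambda_c(k)$, and $x_j=\rho_j$. The server works
throughout the period. It serves exactly the initial customer and the admitted
customers of the classes $c<j$, all of them completely. A customer's
requirement is independent of whether that customer is admitted during the
period. Thus $\ell_j=m_j+\sum_{c<j}m_cx_c$. Subtracting this from
$\ell_j\theta_jw_j=\sum_{c\le j}m_cx_c$ gives \eqref{eq:load}.

The final level again has the law $\alpha_j$. So the mean numbers of jumps
$k\to k+1$ and $k+1\to k$ are equal. The first is $\ell_j\nu(k)\theta_j(k)$.
The second lies between $\ell_j\mu_-\theta_j(k+1)$ and
$\ell_j\mu_+\theta_j(k+1)$, because the departure intensity stays in
$[\mu_-,\mu_+]$.
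\end{proof}

\begin{proof}[Proof of \textbf{Theorem~\ref{thm:explicit}}]
By Theorem~\ref{thm:main}(b), $\rho_1$ is finite. Let $j$ be the largest index
with $\rho_j<\infty$. We claim that
\begin{equation}\label{eq:sign}
\rho-1\quad\text{and}\quad\theta_jw-1\quad\text{have the same sign.}
\end{equation}
For $j=C$ this is \eqref{eq:load}. For $j<C$ we have $\rho=\infty$, and
$\rho_j\ge1$ by Theorem~\ref{thm:main}(b). Then \eqref{eq:load} and
$\theta_j(b)\lambda_C(b)>0$ give $\theta_jw>\theta_jw_j\ge1$.

Part (b) follows at once from \eqref{eq:sign} and Theorem~\ref{thm:main}(a).
In (a), \eqref{eq:cut} holds with equalities, so $\theta_j=\theta^\mu$. For the
basic model, $\mu\,\theta^\mu w$ is the left-hand side of \eqref{eq:basic}.

In (c), \eqref{eq:cut} says that $\theta_j(k)/\theta^{\mu_-}(k)$ is
nonincreasing in $k$ and that $\theta_j(k)/\theta^{\mu_+}(k)$ is nondecreasing.
The likelihood ratio order implies the stochastic order. As $w$ is
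nondecreasing, $\theta^{\mu_+}w\le\theta_jw\le\theta^{\mu_-}w$, and
\eqref{eq:sign} applies.
\end{proof}

\begin{example}[More demand can stabilise the system]\label{ex:nonmono}
Take the basic model with $b=2$ and $s=1$, but with service rates $\mu_1$ and
$\mu_2$. If $\lambda_1\ge\mu_1$, then $\rho_1\ge1$ by \eqref{eq:load}, and $Z$
is transient. Let $\lambda_1<\mu_1$, so that $\rho_2<\infty$. Along an unending
sequence of $2$-completion periods, $(X_1,Y)$ is a Markov process in which
$X_1$ is an $M/M/1$ queue. Every period ends in $(0,1)$, so $\theta_2$ is the
stationary law of $Y$. Let $x$ be the stationary probability of $(0,2)$. The
balance equation of this state and the cut between the two levels read
\[
(\lambda_1+\mu_2)\,x=\nu\Bigl(1-\frac{\lambda_1}{\mu_1}-x\Bigr),\qquad
\nu\,(1-\theta_2(2))=\mu_2x+\mu_1(\theta_2(2)-x).
\]
Therefore
\[
\theta_2(2)=\frac{\nu}{\nu+\mu_1}
\Bigl(1+\frac{(\mu_1-\mu_2)(1-\lambda_1/\mu_1)}{\lambda_1+\mu_2+\nu}\Bigr),
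\qquad
\theta_2w=\frac{\lambda_1}{\mu_1}
+\frac{\lambda_2}{\mu_2}\bigl(p+(1-p)\theta_2(2)\bigr).
\]
For $p=0$, $\nu=\mu_2=1$, $\mu_1=9$ and $\lambda_2=5/2$ this gives
\[
\theta_2w-1=\frac{(4\lambda_1-3)(\lambda_1-6)}{36(\lambda_1+2)} .
\]
By \eqref{eq:sign}, $Z$ is ergodic exactly for $3/4<\lambda_1<6$. It is null
recurrent at the two endpoints and transient for all other $\lambda_1>0$. The
quickly served customers of class $1$ keep the stock low, and this shuts out
the slowly served customers of class $2$.
\end{example}

\begin{rem}
The mean service times do not determine stability. Let $C=1$, $b=2$,
$\nu(1)=m_1=1$, $\lambda_1(1)=0$ and $\lambda_1(2)=\lambda$. Every completion
period ends at level $1$, so $\rho=\lambda\int(u-1+e^{-u})\,B_1(du)$. This
equals $\lambda/2$ for exponential service and $\lambda/e$ for deterministic
service.
\end{rem}

\section{The case of phase-type service}\label{sec:ph}

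Now let each $B_c$ be of phase type, with initial distribution $\varphi_c$ and
invertible subgenerator $Q_c$. This includes exponential service with
class-dependent rates. The \emph{parameters} are the numbers $\lambda_c(k)$ and
$\nu(k)$ and the entries of $\varphi_c$ and $Q_c$.

The recursion of Proposition~\ref{prop:rec} involves infinitely many
coefficients. We replace it by finitely many equations. The obstacle is that
\eqref{eq:G} and \eqref{eq:T} substitute a matrix for $z_j$, and this matrix
need not commute with the coefficients. We overcome this with Kronecker
products. Expressing least fixed points in the first-order theory of the reals
is a known technique for recursive Markov chains, see Etessami and Yannakakis
\cite{EY09}.

\begin{thm}\label{thm:ph}
Fix $C$, $b$ and the number of phases of each $B_c$. The three sets of
parameters for which $Z$ is ergodic, null recurrent or transient are
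semialgebraic. Each is given by a finite Boolean combination of polynomial
inequalities with integer coefficients, and an algorithm computes these
inequalities from $C$, $b$ and the numbers of phases. In particular, for
rational parameters it is decidable which of the three cases holds.
\end{thm}

\begin{proof}
Take $\gamma=1+\sum_{k\in K}\bigl(\nu(k)+\sum_c\lambda_c(k)\bigr)$. We
calculate in $[0,\infty]$ with $0\cdot\infty=0$, so that all series can be
rearranged freely. We encode $[0,\infty]$ by $[0,1]$ through
$x\mapsto x/(1+x)$. Call a map between tuples of matrices over $[0,\infty]$
\emph{definable} if we can construct a first-order formula over
$(\mathbb R,+,\cdot,<,0,1)$ for its graph, with the parameters as further free
variables. Sums, products and compositions of definable maps are definable. So
is the least fixed point of a definable map, as a function of the remaining
arguments, provided it exists.

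Let $F=\sum_{\nv}F_{\nv}\zv^{\nv}$ be a series with nonnegative $b\times b$
coefficients. Let $\Mv$ be a tuple of commuting $d\times d$ matrices over
$[0,\infty]$, one for each variable of $F$. Define the $bd\times bd$ matrix
\[
F[\Mv]:=\sum_{\nv}F_{\nv}\otimes\Mv^{\nv}.
\]
Because the matrices in $\Mv$ commute, $F\mapsto F[\Mv]$ preserves products. It
also preserves sums and increasing limits. We prove by induction on $j\le C$
that $\Mv\mapsto T_j[\Mv]$ and $\Mv\mapsto A_j[\Mv]$ are definable \emph{for
every $d$}. The series $T_1$ is a polynomial whose coefficients are nonnegative
rational functions of the parameters, so $T_1[\Mv]$ is definable.

\pt First, we pass from $T_j$ to $A_j$. Let
$\Gamma=\gamma(\gamma I-Q_j)^{-1}$ and $g=(I-\Gamma)\ev$. The nonnegative
matrix $\Gamma$ gives the service phase at the next tick, and $g$ gives the
probability that the service ends first. Hence
$\beta_j(r)=\varphi_j\Gamma^rg$. The matrix
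$\Xi=\sum_r(\Gamma^rg)\otimes T_j[\Mv]^r$ is the least solution of
\[
\Xi=g\otimes I_{bd}+(\Gamma\otimes T_j[\Mv])\,\Xi .
\]
By \eqref{eq:A}, $A_j[\Mv]=(\varphi_j\otimes I_{bd})\,\Xi\,(D\otimes I_d)$,
which is therefore definable.

\pt Second, we pass from $T_j$ and $A_j$ to $T_{j+1}$, for $j<C$. Let
$\Mv=(M_{j+1},\dots,M_C)$ consist of commuting $d\times d$ matrices, and let
$H$ be any $bd\times bd$ matrix over $[0,\infty]$. The matrices in the tuple
\[
H*\Mv:=(I_d\otimes H,\ M_{j+1}\otimes I_{bd},\ \dots,\ M_C\otimes I_{bd})
\]
commute and have size $bd^2$. For a series $F=\sum_nF_nz_j^n$ in
$z_j,\dots,z_C$, associativity of the Kronecker product gives
$F[H*\Mv]=\sum_nF_n[\Mv]\otimes H^n$. For a matrix $L$ indexed by pairs from
$\{1,\dots,bd\}$, put
\[
\kappa(L)(u,v):=\sum_{t=1}^{bd}L\bigl((u,t),(t,v)\bigr).
\]
The map $\kappa$ is definable, preserves countable sums and satisfies
$\kappa(L_1\otimes L_2)=L_1L_2$. Consequently
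\begin{equation}\label{eq:lift}
\sum_{n\ge0}F_n[\Mv]\,H^n=\kappa\bigl(F[H*\Mv]\bigr).
\end{equation}
For $F=A_j$ and $F=T_j$, the right-hand side is a definable function of
$(H,\Mv)$, by the induction hypothesis in dimension $bd^2$.

Evaluate \eqref{eq:G} and the iterates of Proposition~\ref{prop:rec} at $\Mv$.
By \eqref{eq:lift}, $G_j[\Mv]$ is a fixed point of the monotone map
$H\mapsto\kappa(A_j[H*\Mv])$ and is the limit of its iterates from $0$. So it
is the least fixed point, and it is definable. By \eqref{eq:T} and
\eqref{eq:lift}, so is
\[
T_{j+1}[\Mv]=\kappa\bigl(T_j\bigl[\,G_j[\Mv]*\Mv\,\bigr]\bigr).
\]

\pt Finally, evaluate $A_C$ at the single matrix
$M=\bigl(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\bigr)$:
\[
A_C[M]=\sum_{n\ge0}A_{C,n}\otimes\begin{pmatrix}1&n\\0&1\end{pmatrix}.
\]
This matrix contains the entries of $A_C(\one)$ and of $\sum_nnA_{C,n}$. By
\eqref{eq:rho}, each of the conditions $\rho<1$, $\rho=1$ and $\rho>1$ is thus
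a first-order formula in the parameters, which we have constructed explicitly.
By Tarski's theorem \cite{Tar51}, an algorithm converts any such formula into
an equivalent one without quantifiers. Theorem~\ref{thm:main}(a) completes the
proof.
\end{proof}

The matrix sizes in this proof grow doubly exponentially in $C$, and we make no
claim of efficiency.

\section{Conclusion}\label{sec:concl}

For the lost-sales system with preemptive priorities and stock-dependent
admission, the number $\rho$ decides between ergodicity, null recurrence and
transience whenever the mean service times are finite. The criterion is
elementary for a common exponential service time, where it answers the
stability question of \cite{OD22}. It is a finite algebraic condition for
phase-type service times. For other distributions, $\rho$ is given by a
recursion of power series. Two questions remain: how fast $\rho$ can be
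computed when there are many classes, and which service discipline gives the
largest stability region when the service rates differ.

\end{document}
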